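# Learning Good Balls of Strings from Text: a Proof by One Extremal String

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ball of strings for the edit distance is *good* if its radius does not exceed the length of its centre. De la Higuera, Janodet and Tantini proved that, over an alphabet of at least two letters, good balls are identifiable in the limit from text with polynomial update time, polynomially many prediction errors and mind changes, and polynomial characteristic samples. Their proof certifies smallest enclosing balls by means of longest common subsequences. We give a proof that needs neither notion. The Learner selects one string of the sample and tries its suffixes as centres. Its hypotheses are consistent good balls, and two strings form a characteristic sample. Our bound on its mind changes is cubic, and an optional extra test restores the linear bound of the original proof.

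**Keywords:** Balls of strings, Edit distance, Learning from text, Polynomial identification in the limit.

## 1 Introduction

A Learner that identifies a language in the limit [4], and computes each hypothesis quickly, can still be inefficient in three ways:

- It may misclassify many of the incoming examples. This is measured by the number of implicit prediction errors (IPE) [5].
- It may revise its hypothesis very often. This is measured by the number of mind changes (MC).
- It may need a great deal of data. This is measured by the size of a characteristic sample (CS), a set of examples that forces the correct answer [6].

De la Higuera, Janodet and Tantini [1] examined these criteria, along with PAC and query learning, on balls of strings. Their central result [1, Theo. 5] says that all three quantities can be kept polynomial when good balls are learned from text. From an informant, in contrast, the number of prediction errors cannot [1, Theo. 6]. The same authors study balls together with automata in [2], and with Becerra-Bonache they learn balls from correction queries in [3]. Our comparisons refer to the proof in [1], the only one we have been able to consult.

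That proof looks in the sample for a *certificate*, made of a shortest string and two longest strings with a unique longest common subsequence, subject to further conditions. It shows that a certificate determines the unique enclosing ball of least radius. Two strings can have exponentially many longest common subsequences, so the search relies on a compact graph representation of them, taken from the literature. The analysis then follows two kinds of hypotheses, depending on whether a certificate exists.

Our proof rests on a different observation. Among the longest strings of the ball of centre $o$ and radius $r$, exactly one begins with the most $a$'s, namely $a^r o$. A running maximum over the text therefore ends on this string. Only the integer $r$ is then unknown, and the Learner tries its values in increasing order. It never has to certify a hypothesis, and a single increasing triple of integers counts all its mind changes.

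Several ingredients come from earlier work. The strings $a^r o$ and $b^r o$ appear in [1] as part of an example of a certificate. We also take from [1] the covering ball $B_{|u|}(u)$ and the passage from mind changes to prediction errors by consistency. The longest strings of a ball are already exploited in [3]. Choosing the first consistent hypothesis of a list is Gold's identification by enumeration [4]. Our contribution is the selection of one string that reduces this list to linear length and changes only polynomially often.

Section 2 fixes the notation. Section 3 contains the new proof, followed by the results for informants and the optional linear bound. Section 4 treats balls that are not good, and Section 5 compares the two proofs.

## 2 Definitions

### 2.1 Strings

Throughout, $\Sigma$ is a finite alphabet with at least two letters, and $a\neq b$ are two fixed letters of $\Sigma$. The set of strings is $\Sigma^\star$, the empty string is $\lambda$, and $|w|$ is the length of $w$.

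### 2.2 Balls of Strings

An edit operation inserts, deletes or substitutes one letter. The *edit distance* $d(x,y)$ is the least number of operations turning $x$ into $y$. We use three standard facts.

- **(F1)** An operation changes the length by at most 1, and the number of $b$'s by at most 1. Only insertions increase the length.
- **(F2)** $d(x,y)\le\max(|x|,|y|)$: overwrite the shorter string, then append the missing letters.
- **(F3)** $d(x,y)$ is computable in time $O((|x|+1)(|y|+1))$ by dynamic programming [7].

The ball of centre $o$ and radius $r\in\mathbb N$ is $B_r(o)=\{w\in\Sigma^\star: d(o,w)\le r\}$. It is represented by the pair $(o,r)$ with $r$ in binary, so its size is at least $|o|$. It is *good* if $r\le |o|$. As in [1], $\mathcal{BALL}(\Sigma)$ is the class of all balls and $\mathcal{GB}(\Sigma)$ that of the good ones.

## 3 Polynomial Identification of Balls

### 3.1 Polynomial Identification Criteria

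A *text* for a language $L$ is a sequence $f(0),f(1),\dots$ whose set of values is $L$. An *informant* lists all strings of $\Sigma^\star$, labelled $+$ or $-$ according to their membership in $L$. Both kinds of presentation allow repetitions. A *Learner* is a deterministic algorithm that maps each initial segment $f_i=(f(0),\dots,f(i))$ to the representation $H_i$ of a ball.

**Definition 1 (Behaviour of a Learner).** A Learner *identifies* a class in the limit if, on every presentation of every target in the class, $H_i$ represents the target for all large $i$. It has *polynomial update time* if $H_i$ is computed in time polynomial in the written length of $f_i$. At time $i+1$ it makes a *mind change* if $H_{i+1}\ne H_i$, and a *prediction error* if $H_i$ misclassifies $f(i+1)$. It is *consistent* if $H_i$ always agrees with all of $f_i$.

**Definition 2 (Characteristic Sample).** A set $C$ of examples of a target is *characteristic* for a Learner if, on every presentation $f$ of this target, $H_i$ is correct whenever $f_i$ contains $C$.

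**Definition 3 (Polynomial Criteria).** A class is in PolyText-IPE if some Learner with polynomial update time identifies it from text, with a number of prediction errors polynomial in the size of the target. For PolyText-MC the bound is put on the number of mind changes instead, and for PolyText-CS on the total length of some characteristic sample. The three PolyInformant collections are defined likewise.

### 3.2 Identification Results for Texts

We prove the following theorem, which is Theo. 5 of [1].

**Theorem 1.**

1. $\mathcal{GB}(\Sigma)\in$ PolyText-IPE;
2. $\mathcal{GB}(\Sigma)\in$ PolyText-MC;
3. $\mathcal{GB}(\Sigma)\in$ PolyText-CS.

*One consistent Learner, which outputs only good balls, meets all three criteria.*

**Definition 4 (Rank).** Let $\alpha(w)$ be the largest $j$ such that $a^j$ is a prefix of $w$. The *rank* of $w$ is the pair $(|w|,\alpha(w))$. Ranks are compared lexicographically.

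**Lemma 1.** *The string $a^r o$ is the only string of highest rank in $B_r(o)$.*

*Proof.* By (F1), the longest strings of $B_r(o)$ are those obtained from $o$ by $r$ insertions. An insertion into a string $z$ increases $\alpha$ only if the inserted letter is an $a$ preceded by nothing but $a$'s. In that case it turns $z$ into $az$, and $\alpha$ grows by exactly 1. So $r$ insertions give $\alpha\le\alpha(o)+r$, with equality exactly for $a^r o$. ∎

For a string $u$ and $0\le k\le |u|$, let

$$u_k=\text{the suffix of } u \text{ of length } \max(|u|-k,\;k).$$

For $k\le|u|/2$, this is $u$ without its first $k$ letters. The maximum ensures that the ball $B_k(u_k)$ is good for every $k$.

> **Algorithm 1:** Learning good balls from text.
>
> **Data:** a text $f$. At time $i$, with $S=\{f(0),\dots,f(i)\}$:
>
> 1. Let $u$ be the earliest string of highest rank in $f_i$.
> 2. Output $(u_k,k)$ for the least $k$ such that $S\subseteq B_k(u_k)$.

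Such a $k$ exists: $u$ is a longest string of $S$, so $S\subseteq B_{|u|}(u)$ by (F2), and $k=|u|$ qualifies. By construction, the algorithm is consistent and outputs good balls.

E.g., on a text for $B_1(ba)$ beginning with $bb,\ bab,\ baa,\ aba$, the successive values of $u$ are $bb,\ bab,\ bab,\ aba$. The outputs are $(bb,0),\ (ab,1),\ (ab,2),\ (ba,1)$.

**Lemma 2.** *If $r\le|o|$ and $\{a^r o,\,b^r o\}\subseteq S\subseteq B_r(o)$, then Algo. 1 outputs $(o,r)$.*

*Proof.* By Lemma 1, $u=a^r o$. For $k\le r$ we have $|u|-k\ge|o|\ge k$, so $u_k=a^{r-k}o$. The string $b^r o$ has $r$ more $b$'s than $u_k$, so $d(u_k,b^r o)\ge r$ by (F1). Hence every $k<r$ is rejected. The value $k=r$ is accepted, since $u_r=o$. ∎

**Lemma 3.** *On any text for $B_r(o)$, Algo. 1 makes fewer than $(|o|+r+1)^3$ mind changes.*

*Proof.* The output depends only on $u$ and $k$. When $u$ changes, its rank increases strictly. While $u$ stays the same, $k$ cannot decrease, because $S$ only grows. So the triple $(|u|,\alpha(u),k)$ never decreases in lexicographic order, and it increases at each mind change. Its three entries lie in $\{0,\dots,|o|+r\}$. ∎

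*Proof (of Theo. 1).* An update computes at most $(|u|+1)|S|$ edit distances, so it takes polynomial time by (F3). Let $B_r(o)$ be the target, with $r\le|o|$.

(3) By Lemma 2, $\{a^r o,b^r o\}$ is a characteristic sample, of total length at most $4|o|$. Both strings occur in every text for the target, so Algo. 1 identifies it in the limit.

(2) By Lemma 3, there are fewer than $(2|o|+1)^3$ mind changes.

(1) The algorithm is consistent, so every prediction error causes a mind change, and the same bound applies. ∎

The proof of the main theorem is now complete. The remaining results are complements.

### 3.3 Identification Results for Informants

To make the contrast between texts and informants self-contained, we also derive Theo. 6 of [1]. The arguments are those of [1], except that the adversary is run directly on the Learner, without going through equivalence queries. Recall that hypotheses are balls.

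**Theorem 2.**

1. $\mathcal{GB}(\Sigma)\notin$ PolyInformant-IPE;
2. $\mathcal{GB}(\Sigma)\in$ PolyInformant-MC;
3. $\mathcal{GB}(\Sigma)\in$ PolyInformant-CS.

*Proof.* (1) Fix a Learner and $n\ge1$. Present $(\lambda,-)$. Then, $2^n-1$ times, present the centre of the current hypothesis with the label $-$. Each of these $2^n-1$ examples is a prediction error. Some string $o$ of length $n$ has not been presented, so the sequence extends to an informant for the good ball $B_0(o)=\{o\}$, which has size $O(n)$.

(2), (3) Output $(\lambda,0)$ until a positive example arrives, then run Algo. 1 on the positive examples. These form a text, so Theo. 1 applies, with at most one additional mind change. ∎

### 3.4 A Linear Number of Mind Changes

Theorem 5 of [1] asserts polynomial bounds, but its proof yields the explicit value $4r$, which is better than Lemma 3. We can recover this value by filtering the outputs of Algo. 1. The filter asks for a special case of the certificates of [1], and the final count follows [1, Lemma 6].

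**Theorem 3.** *The Learner of Theo. 1 can be chosen to make at most $4r$ mind changes, and at most $4r$ prediction errors, on any text for a good ball of radius $r$.*

*Proof.* Call the output $(x,k)$ of Algo. 1 *confirmed* if $S$ contains $a^kx$, $b^kx$ and a string of length $|x|-k$. The new Learner outputs $(x,k)$ if it is confirmed, and otherwise the *default* $(a^{|u|},|u|)$. It has polynomial update time, outputs good balls, and is consistent by (F2). By Lemma 2, the strings $a^ro$, $b^ro$ and the prefix of $o$ of length $|o|-r$ form a characteristic sample for the target $B_r(o)$. In particular, $(o,r)$ is confirmed from some time on.

Suppose that $(x,k)$ is confirmed at one time and $(y,l)$ at a later time. Then $B_l(y)$ contains strings of lengths $|x|-k$ and $|x|+k$, so $l\ge k$. If $l=k$, then $|y|=|x|$, so both $a^kx$ and $b^kx$ arise from $y$ by insertions only. Choose $c\in\{a,b\}$ with which $y$ does not begin. As $y$ is a subsequence of $c^kx$, it is a subsequence of $x$, hence $y=x$. By Lemma 2 applied to $B_k(x)$, the pair $(x,k)$ is then also output and confirmed at all times in between.

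Thus, for each radius in $\{0,\dots,r\}$, the times of confirmation form at most one interval, on which the output is constant, and no larger radius is confirmed. The interval for radius 0 starts at time 0, and the one for radius $r$ never ends. So at most $r$ mind changes lead to a confirmed output, and at most $r$ lead from a confirmed output to a default. A change between two defaults increases $|u|$, which stays between $|o|-r$ and $|o|+r$, so there are at most $2r$ of these. The total is at most $4r$, and consistency gives the same bound on prediction errors. ∎

## 4 Results for $\mathcal{BALL}(\Sigma)$

The argument of Section 3.2 never looks at the shortest strings of the target. For this reason it extends to arbitrary radii.

**Theorem 4.** *A consistent Learner with polynomial update time identifies $\mathcal{BALL}(\Sigma)$ from text. On the target $B_r(o)$, it makes fewer than $(|o|+r+1)^3$ mind changes and prediction errors, and $\{a^ro,b^ro\}$ is a characteristic sample.*

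*Proof.* In Algo. 1, redefine $u_k$ as the suffix of $u$ of length $|u|-k$. The value $k=|u|$ still qualifies, since $B_{|u|}(\lambda)$ contains all strings of length at most $|u|$. For $u=a^ro$ and $k\le r$, the equality $u_k=a^{r-k}o$ now holds whatever $r$ is. So Lemma 2 holds without the assumption $r\le|o|$. Lemma 3, the update time and consistency are unaffected. ∎

These bounds are polynomial in $|o|+r$, but not in the size of $(o,r)$. They are therefore compatible with the negative results for $\mathcal{BALL}(\Sigma)$ in [1, Theos. 7 and 8].

The conclusion of [1] proposes the intermediate classes of balls with $r\le p(|o|)$, for a fixed polynomial $p$. By Theo. 4, each of these classes meets the three criteria for texts, provided that arbitrary balls are allowed as hypotheses.

## 5 Conclusion

| | Proof in [1] | Section 3.2 |
|---|---|---|
| Extracted from the sample | A 5-tuple satisfying six conditions | One string of highest rank |
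| Structural lemma | A certificate fixes the unique smallest enclosing ball | $a^ro$ has the highest rank in $B_r(o)$ |
| Subroutines | Edit distance, and a graph of all longest common subsequences | Edit distance |
| Counting mind changes | Transitions between two kinds of hypotheses | One increasing triple |
| Characteristic sample | At most three strings | At most two strings |
| Bound on mind changes and errors | $4r$ | Cubic ($4r$ with Section 3.4) |

The rank also helps to explain the gap between texts and informants. On a text, every prediction error raises either the rank of the selected string or the radius being tried, and each of these has only polynomially many values. On an informant, an error on a negative example may exclude just one of exponentially many singleton targets.
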